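\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcommand{\loc}{\mathrm{local}}
\newcommand{\glo}{\mathrm{global}}

\title{A Short Proof of the FL-NTK Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (FedAvg) trains a shared model by letting each client take several gradient steps on its own data and then averaging the results. Huang, Li, Song and Yang (ICML 2021) proved that FedAvg fits $n$ data points at a linear rate with a two-layer ReLU network of width $\Omega(\lambda^{-4}n^4\log(n/\delta))$. Here $\lambda$ is the least eigenvalue of the initial tangent kernel and $\delta$ is the failure probability. We give a short, self-contained proof of this theorem. Using the slopes of chords of the ReLU, we write the effect of a whole round as one exact sum. A single scalar inequality then compares that sum with a step of kernel gradient descent. The proof needs no time-dependent Gram matrices, no expansion of the squared loss, and no convergence theorem for the clients. It keeps the original width and allows larger step sizes.
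\end{abstract}

\section{Introduction}

In federated learning, the training data stay with the clients who own them, and a server sees only model updates. To save communication, FedAvg \cite{mmr17} has every client take $K$ gradient steps between two aggregations. The clients hold different data, so their models drift apart. For $K\ge2$ the averaged update is in general not a gradient step on the training loss. For a ReLU network, that loss is also neither convex nor smooth.

Huang, Li, Song and Yang \cite{hlsy21} showed that FedAvg still converges linearly if the network is wide enough. Their framework, FL-NTK, follows the neural tangent kernel (NTK) through training by means of asymmetric Gram matrices, one for each round, local step and client. They prove a perturbation bound for these matrices, split the change in the squared loss into four terms, and estimate each term. To control the local steps, they also quote the convergence theorem for centralized training. This leads to the question:
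\begin{center}
\textit{Can a whole round of FedAvg be compared directly with one step of a fixed linear iteration?}
\end{center}
It can, and the comparison can be made one summand at a time.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \cite{hlsy21} (Theorem 4.1 there, stated formally as Theorem B.3) from three short lemmas. The only outside results we use are the tail bounds of Chernoff and Hoeffding.
\item The same proof gives a slightly stronger statement. The constants are explicit, the exponent in the rate is doubled, and the condition number disappears from the local step size.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} fixes the setting. The theorem appears in Section~\ref{sec:results}. Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:discussion} compares it with the original. The two tail bounds are stated in Appendix~\ref{sec:tools}.

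\section{Related Work}\label{sec:related}

\paragraph{Convergence of Federated Learning}
The closest work is \cite{hlsy21}, whose model and algorithm we use unchanged. Liu et al.\ \cite{llz23} study partial participation for the same network. They also work with asymmetric Gram matrices, and they require width $\Omega(\lambda^{-4}N^4n^4\log^2(n/\delta))$ for $N$ clients. Other analyses concern different regimes. Deng, Kamani and Mahdavi \cite{dkm22} treat deep ReLU networks of much larger polynomial width. Song et al.\ \cite{skz23} treat networks in which one wide layer is followed by narrower ones. Jian and Liu \cite{jl25} study large widths through a gradient-flow approximation. Bounding client drift by a recursion is standard in smooth federated optimization, and so is pairing a small local step with a large server step; see \cite{kkm20}.

\paragraph{Convergence of Wide Networks}
The NTK is due to Jacot, Gabriel and Hongler \cite{jgh18}. Like \cite{hlsy21}, we rely on the observation of Du, Zhai, P\'oczos and Singh \cite{dzps19} that the weights stay near their initial values, so that only neurons starting near an activation boundary can switch. Song and Yang \cite{sy19} reached quartic width by applying concentration to the number of these neurons. Comparing the unsquared residual with a linear iteration appears in \cite{adh19,wla21,llz23}, and in the generalization analysis of \cite{hlsy21}.

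Two further ideas come from Oymak and Soltanolkotabi \cite{os19,os20}. Our chord slopes are a neuron-by-neuron form of their Jacobian averaged along a step. Our induction uses, in a different norm, their potential that adds the misfit to the distance from initialization. What we add is the termwise comparison for a whole federated round (Lemma~\ref{lem:round}), together with the observation that a Lipschitz bound is all it needs from the clients (Lemma~\ref{lem:local}).

\section{Problem Formulation}\label{sec:problem}

\paragraph{Notations}
The data are $(x_i,y_i)\in\R^d\times\R$ for $i\in[n]$, with $\|x_i\|_2=1$. The sets $S_1,\dots,S_N$ partition $[n]$ among the clients. Let $c(j)$ be the client holding point $j$, and let $n_{\max}=\max_c|S_c|\le n$. We write $\phi(z)=\max\{z,0\}$ and $\phi'(z)=\mathbf 1_{z\ge0}$. For a matrix, $\|\cdot\|$ is the spectral norm.

\subsection{Preliminaries}

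\paragraph{Setup}
For weights $w\in\R^{d\times m}$ with columns $w_r$, the network and the training loss are
\[
f(w,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x),
\qquad
L(w)=\frac1{2N}\sum_{i=1}^n\big(f(w,x_i)-y_i\big)^2 .
\]

\begin{definition}[Initialization]
The vectors $u_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r\in\{-1,+1\}$, for $r\in[m]$, are all independent. The signs stay fixed during training.
\end{definition}

We measure weights in the norm $\|w\|_\star=\sqrt m\max_r\|w_r\|_2$. Since $\phi$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|f(w,x_i)-f(w',x_i)|\le\|w-w'\|_\star .
\end{equation}

\paragraph{Local update}
In round $t$, client $c$ starts from the server weights, $w_{0,c}=u(t)$. For $k=0,\dots,K-1$ it takes a gradient step on its own data:
\begin{equation}\label{eq:local}
w_{k+1,c,r}=w_{k,c,r}-\frac{\eta_\loc\,a_r}{\sqrt m}\sum_{j\in S_c}e^{(k)}_j\,\phi'(w_{k,c,r}^\top x_j)\,x_j,
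\qquad
e^{(k)}_j:=f(w_{k,c(j)},x_j)-y_j .
\end{equation}
The vector $e^{(k)}\in\R^n$ collects the residuals of all clients after $k$ steps. We omit the index $t$ from local quantities.

\paragraph{Global aggregation}
The server then sets
\begin{equation}\label{eq:global}
u(t+1)=u(t)+\frac{\eta_\glo}{N}\sum_{c=1}^N\big(w_{K,c}-u(t)\big).
\end{equation}
Its predictions are $y_i(t)=f(u(t),x_i)$, and its residual is $e(t)=y(t)-y$. The effective step size of a round is
\[
\rho:=\eta_\glo\eta_\loc K/N .
\]

\subsection{The Tangent Kernel}

Only the kernel at initialization is needed. It is called $H(0)$ in \cite{hlsy21}.

\begin{definition}[Gram matrix]
Let $\sigma_{ir}=\phi'(u_r(0)^\top x_i)$, and define $H\in\R^{n\times n}$ by
\[
H_{ij}=\frac1m\sum_{r=1}^m x_i^\top x_j\,\sigma_{ir}\sigma_{jr}.
\]
Put $\lambda=\lambda_{\min}(H)$ and, when $\lambda>0$, put $\kappa=\|H\|/\lambda$.
\end{definition}

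The matrix $H$ is positive semidefinite with diagonal entries at most $1$. Hence $\lambda\le1$ and $\|H\|\le n$.

\section{Our Results}\label{sec:results}

\begin{theorem}[Convergence]\label{thm:main}
Fix $\delta\in(0,1)$ and let $B=\|y\|_\infty+\sqrt{2\log(3n/\delta)}$. With probability at least $1-\delta$ over the initialization, the following holds for every partition of the data, every $K\ge1$ and all positive step sizes. If $\lambda>0$ and
\begin{equation}\label{eq:hyp}
m\ge\Big(\frac{16n}{\lambda}\Big)^4B^2,
\qquad
\eta_\loc\le\frac{\lambda}{8Kn\,n_{\max}},
\qquad
\rho\le\frac1{\|H\|},
\end{equation}
then for all $t\ge0$,
\begin{equation}\label{eq:contract}
\|y(t+1)-y\|_2\le\Big(1-\frac{\rho\lambda}{2}\Big)\|y(t)-y\|_2 .
\end{equation}
\end{theorem}

The theorem of Huang et al.\ is a special case. Bounded labels are also assumed in their proof (see their Lemma B.8).

\begin{corollary}[Theorems B.3 and 4.1 of \cite{hlsy21}]\label{cor:main}
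Let $\|y\|_\infty=O(1)$ and $\lambda>0$. Suppose that, with suitable constants,
\[
m=\Omega\big(\lambda^{-4}n^4\log(n/\delta)\big),\qquad
\eta_\loc=O\Big(\frac{\lambda}{\kappa Kn^2}\Big),\qquad
\eta_\glo=O(1).
\]
Then with probability at least $1-\delta$, for all $t\ge0$,
\[
\|y(t)-y\|_2^2\le\Big(1-\frac{\eta_\glo\eta_\loc\lambda K}{2N}\Big)^t\|y(0)-y\|_2^2 .
\]
Moreover, $L(u(T))\le\epsilon$ whenever $T\ge\frac{N}{\lambda\eta_\loc\eta_\glo K}\log\frac{L(u(0))}{\epsilon}$.
\end{corollary}

\begin{proof}
We have $B^2=O(\log(n/\delta))$, which gives the first condition in \eqref{eq:hyp}. Choose the constant in $\eta_\loc$ so that $\max\{1,\eta_\glo\}\,\eta_\loc\le\lambda/(8\kappa Kn^2)$. (The proof in \cite{hlsy21} imposes this with $1000$ in place of $8$.) The second condition then holds because $\kappa\ge1$ and $n_{\max}\le n$. The third holds because $\rho\le1/n$. Iterating \eqref{eq:contract} gives $\|e(t)\|_2^2\le(1-\rho\lambda/2)^{2t}\|e(0)\|_2^2$. This factor is at most $(1-\rho\lambda/2)^t$, and also at most $\exp(-\rho\lambda t)$.
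\end{proof}

The informal Theorem 4.1 of \cite{hlsy21} writes the logarithm as $\log(1/\epsilon)$, because its derivation from Theorem B.3 leaves out the initial error. Corollary~\ref{cor:main} gives that count for relative accuracy $\epsilon$. Up to a factor of two, it also gives that count for absolute accuracy $\epsilon\le1/L(u(0))$.

Since $\lambda$ is random, so are the hypotheses. The meaning of the corollary is that the implication holds on an event of probability at least $1-\delta$, as in Theorem~\ref{thm:main}. To choose the width in advance, one can use $\lambda_\infty=\lambda_{\min}(\E H)$. Hoeffding's inequality, applied to each entry of $H$, gives $\lambda\ge\frac34\lambda_\infty$ except with probability $2n^2\exp(-m\lambda_\infty^2/(8n^2))$.

\section{Techniques Overview}\label{sec:overview}

A step of kernel gradient descent sends a residual $e$ to $(I-\rho H)e$, whose norm is at most $(1-\rho\lambda)\|e\|_2$. It is therefore enough to show that a round of FedAvg lands within $\frac12\rho\lambda\|e\|_2$ of this vector.

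Linearizing the ReLU by its derivative would leave a remainder from every neuron that switches. We use instead the exact relation $\phi(z')-\phi(z)=s\,(z'-z)$, where $s\in[0,1]$ is the slope of a chord. The change in a prediction over a round then becomes one sum over local steps, data points and neurons. The corresponding coordinate of $-\rho He$ is a sum over the same indices.

Two matching summands can differ for only two reasons. Either the local residual has moved away from the server's residual, or the neuron started near an activation boundary. The first effect is small because the local steps are short, which follows from \eqref{eq:lip} whether or not the clients make progress. The second is small because few neurons start near a boundary.

\section{Proof of the Main Theorem}\label{sec:proof}

Define a deterministic radius, the neurons near the boundary of $x_i$, and a ball of weights by
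\[
R=\Big(\frac{B}{\sqrt m}\Big)^{1/2},\qquad
\ov Q_i=\{r\in[m]:|u_r(0)^\top x_i|\le R\},\qquad
\mathcal W=\{w:\|w-u(0)\|_\star\le\sqrt m\,R\}.
\]
Thus $w\in\mathcal W$ means that every neuron is within distance $R$ of its initial value. The width condition in \eqref{eq:hyp} says exactly that
\begin{equation}\label{eq:R}
R\le\frac{\lambda}{16n}.
\end{equation}
When a round $t$ is fixed, we write $u,u^+,e,e^+$ for $u(t),u(t+1),e(t),e(t+1)$.

\subsection{Convergence Result}

We state the three lemmas, deduce the theorem, and then prove the lemmas. Only the first one involves probability.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-\delta$, we have $|e_i(0)|\le B$ and $|\ov Q_i|\le(R+R^2)m$ for all $i\in[n]$.
\end{lemma}

\begin{lemma}[Local steps]\label{lem:local}
Assume \eqref{eq:hyp}. In every round, for all $c\in[N]$ and $0\le k\le K$,
\[
\|e^{(k)}-e\|_1\le\frac{\lambda}{4n}\|e\|_1,\qquad
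\|w_{k,c}-u\|_\star\le\|e\|_1,\qquad
\|u^+-u\|_\star\le2\rho\|e\|_1 .
\]
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
Assume \eqref{eq:hyp} and the event of Lemma~\ref{lem:init}. If $u$, $u^+$ and all the $w_{k,c}$ lie in $\mathcal W$, then
\[
\|e^+-(I-\rho H)e\|_2\le\frac{\rho\lambda}{2}\|e\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:init} and assume \eqref{eq:hyp}. We show by induction that
\[
\Phi(t):=\|u(t)-u(0)\|_\star+\frac{4\sqrt n}{\lambda}\|e(t)\|_2\le\sqrt m\,R,
\]
and obtain \eqref{eq:contract} along the way. Since $B=\sqrt m\,R^2$, \eqref{eq:R} gives $\Phi(0)\le4nB/\lambda\le\sqrt m\,R$.

Suppose that $\Phi(t)\le\sqrt m\,R$. Both $1$ and $\rho$ are at most $1/\lambda$. So by Lemma~\ref{lem:local}, $u^+$ and all the $w_{k,c}$ are within distance $\frac2\lambda\|e\|_1\le\frac{2\sqrt n}{\lambda}\|e\|_2$ of $u$. These points and $u$ are therefore within distance $\Phi(t)$ of $u(0)$, and they lie in $\mathcal W$. The eigenvalues of $I-\rho H$ lie in $[0,1-\rho\lambda]$, so Lemma~\ref{lem:round} gives
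\[
\|e^+\|_2\le(1-\rho\lambda)\|e\|_2+\frac{\rho\lambda}{2}\|e\|_2 .
\]
This is \eqref{eq:contract}. It shows that the second term of $\Phi$ falls by at least $2\rho\sqrt n\|e\|_2$. By Lemma~\ref{lem:local}, the first term rises by at most $2\rho\|e\|_1\le2\rho\sqrt n\|e\|_2$. Hence $\Phi(t+1)\le\Phi(t)$.
\end{proof}

\subsection{Random Initialization}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Fix $i$ and let $b=\sqrt{2\log(3n/\delta)}$. The variables $z_r=u_r(0)^\top x_i$ are independent standard Gaussians. For every real $\theta$,
\[
\E\exp(\theta a_r\phi(z_r))=\E\cosh(\theta\phi(z_r))\le\E\cosh(\theta z_r)=\exp(\theta^2/2).
\]
By Lemma~\ref{lem:chernoff}, $|f(u(0),x_i)|>b$ has probability at most $2\exp(-b^2/2)$. Outside this event, $|e_i(0)|\le B$.

Next, $\Pr[|z_r|\le R]\le2R/\sqrt{2\pi}\le R$. By Lemma~\ref{lem:hoeffding}, $|\ov Q_i|>(R+R^2)m$ has probability at most $\exp(-2mR^4)=\exp(-2B^2)\le\exp(-b^2/2)$. Summing over $i$, the total failure probability is at most $3n\exp(-b^2/2)=\delta$.
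\end{proof}

\subsection{Local Steps}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $D_k=\sum_c\|w_{k,c}-u\|_\star$, so that $D_0=0$. From \eqref{eq:lip} and \eqref{eq:local}, respectively,
\[
\|e^{(k)}-e\|_1\le n_{\max}D_k,
\qquad
D_{k+1}\le D_k+\eta_\loc\|e^{(k)}\|_1 .
\]
We claim that $D_k\le2\eta_\loc k\|e\|_1$ for $0\le k\le K$. If this holds for $k$, then by \eqref{eq:hyp},
\begin{equation}\label{eq:drift}
\|e^{(k)}-e\|_1\le n_{\max}D_k\le\frac{\lambda}{4n}\|e\|_1\le\|e\|_1 .
\end{equation}
Thus $\|e^{(k)}\|_1\le2\|e\|_1$, and the claim follows for $k+1$. The first two bounds of the lemma now follow from \eqref{eq:drift}. For the third, \eqref{eq:global} gives $\|u^+-u\|_\star\le\eta_\glo D_K/N\le2\rho\|e\|_1$.
\end{proof}

\subsection{Bounding the Error of One Round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $i$. Let $s_{ir}\in[0,1]$ be the slope of the chord of $\phi$ between $u_r^\top x_i$ and $(u_r^+)^\top x_i$, with $s_{ir}=\sigma_{ir}$ if these two points coincide. Let $g_{kjr}=\phi'(w_{k,c(j),r}^\top x_j)$. By \eqref{eq:local}, \eqref{eq:global} and $a_r^2=1$,
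\begin{equation}\label{eq:exact}
e_i^+-e_i
=\frac1{\sqrt m}\sum_{r=1}^m a_rs_{ir}\,x_i^\top(u_r^+-u_r)
=-\frac{\rho}{Km}\sum_{k=0}^{K-1}\sum_{j=1}^n\sum_{r=1}^m x_i^\top x_j\;s_{ir}g_{kjr}e_j^{(k)} .
\end{equation}
Replacing $s_{ir}g_{kjr}e_j^{(k)}$ by $\sigma_{ir}\sigma_{jr}e_j$ turns the right side into $-\rho(He)_i$.

If $r\notin\ov Q_i\cup\ov Q_j$, then $w_r^\top x_i$ and $w_r^\top x_j$ are nonzero and keep their initial signs for all $w\in\mathcal W$. For such $r$ we have $s_{ir}=\sigma_{ir}$ and $g_{kjr}=\sigma_{jr}$. For every $r$, both $s_{ir}g_{kjr}$ and $\sigma_{ir}\sigma_{jr}$ lie in $[0,1]$. Therefore
\begin{equation}\label{eq:scalar}
\big|s_{ir}g_{kjr}e_j^{(k)}-\sigma_{ir}\sigma_{jr}e_j\big|
\le|e_j^{(k)}-e_j|+\mathbf 1_{r\in\ov Q_i\cup\ov Q_j}\,|e_j| .
\end{equation}
By Lemma~\ref{lem:init} and \eqref{eq:R}, $|\ov Q_i\cup\ov Q_j|\le4Rm\le\frac{\lambda}{4n}m$. Sum \eqref{eq:scalar} over $j$ and average over $k$ and $r$. Using $|x_i^\top x_j|\le1$ and Lemma~\ref{lem:local}, we get
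\[
|e_i^+-e_i+\rho(He)_i|
\le\rho\Big(\frac{\lambda}{4n}+\frac{\lambda}{4n}\Big)\|e\|_1
\le\frac{\rho\lambda}{2\sqrt n}\|e\|_2 .
\]
Squaring and summing over $i$ proves the lemma.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} shows what replaces each part of the original proof. The first two rows account for most of the saving. In particular, the centralized convergence theorem is no longer an input to the proof. It is the case $N=K=1$ of the result.

\begin{table}[h]
\centering
\begin{tabular}{p{0.53\linewidth}p{0.39\linewidth}}
\toprule
In \cite{hlsy21} & Here\\
\midrule
Matrices $H(t,k,c)$ and $H(t,k,c)^\perp$, a perturbation bound (Lemma B.11), and four loss terms (Claims B.4--B.7)
& Identity \eqref{eq:exact} and inequality \eqref{eq:scalar}\\
\addlinespace
Linear convergence on each client, quoted from earlier work (Lemma B.9), and its consequences (Lemma B.10)
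& The recursion for $D_k$\\
\addlinespace
Truncation and Bernstein's inequality, giving $\|e(0)\|_2^2=O(n\log(m/\delta)\log^2(n/\delta))$ (Lemma B.8)
& One moment bound, giving $\|e(0)\|_2^2=O(n\log(n/\delta))$\\
\addlinespace
Total movement of the weights (Lemma B.12)
& Monotonicity of $\Phi$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

The wider range of step sizes has two consequences for the number of rounds needed to reach relative loss $\epsilon$. If the clients hold equally many points and $\eta_\glo=1$, then \eqref{eq:hyp} allows $\rho=\lambda/(8n^2)$. In that case $O(n^2\lambda^{-2}\log(1/\epsilon))$ rounds suffice, whatever the number of clients. If instead the server step is chosen so that $\rho=1/\|H\|$, then $O(\kappa\log(1/\epsilon))$ rounds suffice for any partition.

As in \cite{hlsy21}, the local step size must shrink like $1/K$, so the theorem does not show that more local steps reduce communication. The generalization bound of \cite{hlsy21} is a separate result, and we have not revisited it.

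\appendix
\section{Probability Tools}\label{sec:tools}

\begin{lemma}[Chernoff bound, see {\cite[Section 2.3]{blm13}}]\label{lem:chernoff}
Let $X_1,\dots,X_m$ be independent, with $\E\exp(\theta X_r)\le\exp(\theta^2/2)$ for all $\theta\in\R$. Then for $b>0$,
\[
\Pr\Big[\Big|\frac1{\sqrt m}\sum_{r=1}^mX_r\Big|>b\Big]\le2\exp(-b^2/2).
\]
\end{lemma}

\begin{lemma}[Hoeffding's inequality \cite{h63}]\label{lem:hoeffding}
Let $X_1,\dots,X_m$ be independent with values in $[0,1]$. Then for $\tau>0$,
\[
\Pr\Big[\frac1m\sum_{r=1}^m(X_r-\E X_r)>\tau\Big]\le\exp(-2m\tau^2).
\]
\end{lemma}

\end{document}
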